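# Scaling Data Repetition by Counting Learned Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating scarce data helps a model acquire knowledge, but it also lets the model fit label noise. Li et al. (2026) study this trade-off in one-hot linear regression with frequency exponent $\alpha$ and signal exponent $\beta>\alpha$. Their main theorem says that, when the token budget $D$ grows in proportion to the model size, the optimal repetition count is $\Theta(D^{\alpha/\beta})$. We give a simpler, self-contained proof of the full theorem. Call a knowledge unit *learned* once its expected residual has halved. Each learned unit adds a noise error of order at least $1/D$, and each unlearned unit forfeits a quarter of its signal energy. Comparison with a single trial time shows that an optimal run has learned $\Theta(D^{1/\beta})$ units, which takes $\Theta(D^{\alpha/\beta})$ repetitions. The same proof covers nearly optimal repetition counts and gives the dependence on the noise level and the step size.

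## 1 Introduction

High-quality domain data does not grow as quickly as the token budgets of large language models, so it is often repeated during pretraining. The returns diminish, and heavy repetition can lead to overfitting [9, 11]. Li et al. [9] observe that the best repetition count nevertheless rises with model size when the tokens-per-parameter ratio is held fixed. They explain this in a regression model, where the risk-minimizing number of passes over $D$ tokens is $\Theta(D^{\alpha/\beta})$ [9, Theorem 4.4].

Their proof is the only one we know. It studies the sign of the change in risk from pass $r$ to pass $r+1$. This change is the difference of two sums of binomial expectations. Each sum must be estimated from above and below, uniformly for $1\ll r\le D$, through exponentially weighted power sums. Bounded $r$ needs separate attention, and two further estimates exclude a second descent at $r\ge D$.

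We instead ask how many knowledge units a good run can have learned. This has three benefits.

- **The risk is bounded from above at only one time.** No increment of the risk appears, and the only series we estimate are tails of $\sum_k k^{-s}$.

- **One inequality excludes both early and late stopping.** If $J$ units are learned, the risk is at least a constant times $J\sigma^2/D+\sum_{k>J}k^{-\beta}$, where $\sigma^2$ is the noise variance. This follows from Cauchy–Schwarz and holds for every $r\ge0$.

- **The proof gives more at no extra cost.** Every repetition count whose risk is within a constant factor of the optimum has order $\eta^{-1}(D/\sigma^2)^{\alpha/\beta}$, where $\eta$ is the step size.

## 2 Related Work

**Data Repetition in Linear Models.** Hutter [6] derives learning curves for discrete features with Zipf frequencies. Yan et al. [13] analyze multi-epoch SGD, including a noiseless one-hot model, and show that larger datasets support more epochs. Lin et al. [8] treat data reuse in sketched regression, and Yang et al. [14] derive stopping laws for random-feature ensembles. Our model, its risk decomposition, and the statements of Theorems 4.1 and 5.2 are due to Li et al. [9]. Like them, we use the binomial generating function.

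**Early Stopping by Risk Comparison.** Locating a good stopping time through upper and lower risk bounds is a standard strategy. For kernel gradient descent, Raskutti et al. [12] bound the risk at a critical time and bound the variance from below at later times. Liu and Cheng [10] add a worst-case lower bound for earlier times. Yan et al. [13] localize an optimal learning rate by comparison with a reference value. We follow this strategy but invoke none of these results.

**Shrinkage versus Truncation.** Comparing a shrinkage estimator with one that keeps or discards each coordinate is also classical [4]. Dhillon et al. [3] show, for a fixed design, that principal component regression has at most four times the risk of ridge regression, by splitting the coordinates where the shrinkage factor equals one half. Kim et al. [7] compare principal component regression with general monotone spectral filters, and Blanchard et al. [1] study early stopping for such filters. Our counting inequality adapts the split at one half to random sample counts. We split according to the *expected* residual, so no concentration estimate is needed.

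## 3 Setup

We work in the model of [9, Section 4.2]. Fix $\alpha>1$. An input $\mathbf x$ equals the basis vector $e_k$, called knowledge unit $k$, with probability
$$p_k=c_\alpha k^{-\alpha},\qquad c_\alpha=1/\zeta(\alpha),\qquad k\ge1 .$$

**Assumption 3.1 (Source Condition).** The random target $\theta^*$ satisfies $\mathbb E[p_k(\theta_k^*)^2]=k^{-\beta}$ for all $k$, where $\beta>1$.

The data are $D$ independent inputs with labels $y_i=\langle\mathbf x_i,\theta^*\rangle+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ and $\sigma^2>0$. The target, the inputs and the noise variables are mutually independent. A model of size $N$ sees only $\mathbf S_N\mathbf x$, the first $N$ coordinates of the input. It is trained from $\theta_0=0$ by full-batch gradient descent with step size $\eta\in(0,1)$:
$$\theta_{r+1}=\theta_r-\eta\nabla L_N(\theta_r),\qquad L_N(\theta)=\frac1{2D}\sum_{i=1}^D\big(\langle\mathbf S_N\mathbf x_i,\theta\rangle-y_i\big)^2 .$$
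The expected excess risk after $r$ passes is
$$\mathcal R(r)=\tfrac12\,\mathbb E\big(\langle\mathbf S_N\mathbf x,\theta_r\rangle-\langle\mathbf x,\theta^*\rangle\big)^2,$$
where the expectation is over the target, the data and a fresh input $\mathbf x$. The optimal repetition count $r^*(D,N)$ is the least minimizer of $\mathcal R$ over the integers $r\ge0$. Our proofs also show that it exists.

## 4 Analysis of the Optimal Repetition Count

We first write the risk as a sum over knowledge units, and then state the main theorem.

### 4.1 Risk of Each Knowledge Unit

For $k\le N$, let $M_k\sim\mathrm{Binomial}(D,p_k)$ count the samples equal to $e_k$. For $k>N$, set $M_k=0$, since the model cannot see these units. Define the *residual*
$$q_k=q_k(r)=(1-\eta M_k/D)^r\in(0,1].$$

If $M_k\ge1$, let $\bar\varepsilon_k$ be the average noise of these samples. The $k$-th coordinate of the gradient is $(M_k/D)(\theta_k-\theta_k^*-\bar\varepsilon_k)$, so
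$$\theta_{r,k}-\theta_k^*=-q_k\theta_k^*+(1-q_k)\bar\varepsilon_k .$$
Given the inputs, $\bar\varepsilon_k$ is centered, has variance $\sigma^2/M_k$, and is independent of $\theta^*$. If $M_k=0$, the prediction on $e_k$ stays zero and $q_k=1$. With the convention $0/0=0$, we recover the decomposition of [9]:
$$2\mathcal R(r)=\sum_{k\ge1}(b_k+v_k),\qquad b_k=k^{-\beta}\,\mathbb E q_k^2,\qquad v_k=\sigma^2p_k\,\mathbb E\frac{(1-q_k)^2}{M_k}.\tag{1}$$
Here $b_k$ is the signal still missing from unit $k$, and $v_k$ is the noise fitted on it.

### 4.2 Repetition at a Fixed Tokens-per-Parameter Ratio

**Theorem 4.1 (Linear data–model scaling; [9, Theorem 4.4]).** *Fix $\beta>\alpha>1$, $\sigma^2>0$, $\eta\in(0,1)$ and $C_0>0$. If $D,N\to\infty$ with $D/N\to C_0$, then*
$$r^*(D,N)=\Theta\big(D^{\alpha/\beta}\big).$$

**Findings:** Learning unit $k$ recovers signal $k^{-\beta}$ and costs noise of order $\sigma^2/D$, whatever the frequency of the unit. The two are equal at the index
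$$K=(D/\sigma^2)^{1/\beta}.\tag{2}$$
A good run therefore learns about $K$ units, and reaching unit $K$ takes about $1/(\eta p_K)$ passes. The model size only has to leave room for these units.

The complete proof is in Appendix A.1.

## 5 Additional Analyses

This section gives two by-products, neither of which is needed for Theorem 4.1. Their proofs are in Appendices A.2 and A.3.

### 5.1 Nearly Optimal Repetition Counts

**Theorem 5.1 (Finite-size form).** *For $\alpha,\beta>1$ and $A\ge1$, there is $C=C(\alpha,\beta,A)$ with the following property. Define $K$ by (2), and suppose that $K\ge C$, $N\ge CK$ and $D\ge CK^\alpha$. Then every $r$ with $\mathcal R(r)\le A\,\mathcal R(r^*)$ satisfies*
$$C^{-1}K^\alpha\le\eta r\le CK^\alpha .$$

**Findings:** A model of size a large constant times $D^{1/\beta}$ already has the scaling of Theorem 4.1. In this regime, the optimal repetition count depends on the noise level as $\sigma^{-2\alpha/\beta}$.

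### 5.2 Effect of Vanishing Noise

Comparison with one trial time also proves the small-noise law of Li et al. without estimating increments. Their remaining result, on model size at a fixed token budget [9, Theorem 4.3], already has a short proof, and we do not revisit it.

**Theorem 5.2 (Noise decay; [9, Theorem 4.2]).** *Fix $D$, $N$, $\alpha$, $\beta$ and $\eta$. Then $r^*$ is non-increasing in $\sigma^2$, and*
$$r^*=\frac{\log(1/\sigma^2)}{-\log(1-\eta/D)}+O(1)\qquad\text{as }\sigma^2\to0 .$$

**Findings:** With the data size fixed, the last units to converge are those seen exactly once. Training should stop when their residual $(1-\eta/D)^r$ has order $\sigma^2$.

## 6 Conclusion and Future Directions

The law $r^*=\Theta(D^{\alpha/\beta})$ follows from one risk evaluation and a count of the learned units. The increment analysis of [9] also shows that the risk is monotone on either side of the optimal window. That fact is not part of the theorem, and our proof neither needs nor establishes it.

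The counting inequality uses the distribution of the sample counts only through their means. It may therefore help with dependent samples, or with mixtures in which several domains are repeated at different rates.

## References

[1] G. Blanchard, M. Hoffmann, and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. arXiv:1606.07702, 2016.

[2] M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *Journal of the American Statistical Association*, 67:429–431, 1972.

[3] P. S. Dhillon, D. P. Foster, S. M. Kakade, and L. H. Ungar. A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research*, 14:1505–1511, 2013.

[4] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

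[6] M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

[7] J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

[8] L. Lin, J. Wu, and P. L. Bartlett. Improved scaling laws in linear regression via data reuse. arXiv:2506.08415, 2025.

[9] J. Li, X. Gu, R. Dai, X. Hao, C. Xu, Y. Wu, S. Zheng, and J. Zhang. Scaling domain data repetition in LLM pretraining. arXiv:2608.14071, 2026.

[10] M. Liu and G. Cheng. Early stopping for nonparametric testing. arXiv:1805.09950, 2018.

[11] N. Muennighoff et al. Scaling data-constrained language models. *Advances in Neural Information Processing Systems*, 36:50358–50376, 2023.

[12] G. Raskutti, M. J. Wainwright, and B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. arXiv:1306.3574, 2013.

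[13] T. Yan, H. Wen, B. Li, K. Luo, W. Chen, and K. Lyu. Larger datasets can be repeated more: A theoretical analysis of multi-epoch scaling in linear regression. *International Conference on Learning Representations*, 2026. arXiv:2511.13421.

[14] Z. Yang, Y. Miao, and B. Bordelon. A scaling theory of multi-epoch pretraining: Late-time overfitting and ensembling. arXiv:2611.03590, 2026.

## Appendix A: Proofs

The proofs use only (1), the binomial generating function, and the inequalities of Bernoulli and Cauchy–Schwarz [5]. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and $\beta$, unless stated otherwise.

### A.1 Proof of Theorem 4.1

Write $t=\eta r$, and recall that $K^{-\beta}=\sigma^2/D$. The hypotheses give
$$K\to\infty,\qquad N/K\to\infty,\qquad D/K^\alpha\to\infty,$$
and we take $D$ large throughout. For every $r\ge0$ and $k\le N$,
$$1-tp_k\;\le\;\mathbb Eq_k\;\le\;e^{-p_k\min(t,D)/2}.\tag{3}$$
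The left side follows from Bernoulli's inequality $1-q_k\le tM_k/D$. For the right side, put $s=\min(t/D,1)$. Then $q_k\le e^{-sM_k}$ and $1-e^{-s}\ge s/2$, so $\mathbb Eq_k\le\big(1-p_k(1-e^{-s})\big)^D\le e^{-Dp_ks/2}$.

**Step 1: One trial time.** Take $r_0=\lceil K^\alpha/\eta\rceil$, for which $K^\alpha\le t\le2K^\alpha\le D$. For $k\le K$, we have
$$b_k\le k^{-\beta}e^{-c_\alpha(K/k)^\alpha/2}\lesssim K^{-\beta},\qquad v_k\le\sigma^2p_k\,\mathbb E\frac{2}{M_k+1}\le2K^{-\beta}.$$
The first bound uses $q_k^2\le q_k$, (3), and the boundedness of $u^\beta e^{-c_\alpha u^\alpha/2}$ for $u>0$. The second uses the standard computation [2]
$$\mathbb E\frac1{M_k+1}=\int_0^1(1-p_k+p_kz)^D\,dz\le\frac1{Dp_k}.$$
For $k>K$, we have $b_k\le k^{-\beta}$, and $(1-q_k)^2\le1-q_k\le tM_k/D$ gives $v_k\le2K^{\alpha-\beta}k^{-\alpha}$. Summing over $k$,
$$\mathcal R(r_0)\lesssim K\cdot K^{-\beta}+\sum_{k>K}\big(k^{-\beta}+K^{\alpha-\beta}k^{-\alpha}\big)\lesssim K^{1-\beta}.\tag{4}$$

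**Step 2: Counting learned units.** Now let $r$ be any time with $\mathcal R(r)\le\mathcal R(r_0)$. Call unit $k$ *learned* if $\mathbb Eq_k\le1/2$, and let $J$ be the number of learned units. Only units $k\le N$ can be learned.

By Cauchy–Schwarz, an unlearned unit has $b_k\ge k^{-\beta}(\mathbb Eq_k)^2\ge k^{-\beta}/4$. Since $1-q_k$ vanishes when $M_k=0$, Cauchy–Schwarz also shows that a learned unit has
$$v_k\ge\sigma^2p_k\frac{(\mathbb E[1-q_k])^2}{\mathbb EM_k}\ge\frac{\sigma^2}{4D}=\frac{K^{-\beta}}4 .$$
Deleting any $J$ terms from $\sum_kk^{-\beta}$ leaves at least $\sum_{k>J}k^{-\beta}$. Hence
$$8\mathcal R(r)\ge JK^{-\beta}+\sum_{k>J}k^{-\beta}\ge JK^{-\beta}+\frac{(J+1)^{1-\beta}}{\beta-1}.\tag{5}$$
By (4), both terms on the right are $\lesssim K^{1-\beta}$. The first gives $J\lesssim K$, and the second gives $J+1\gtrsim K$. Thus $J\asymp K$, and in particular $1\le J<N$.

**Step 3: From the count to the time.** Some learned unit has index at least $J$, and some unlearned unit has index at most $J+1\le N$. Apply the left side of (3) to the former and the right side to the latter. Since $p_k$ is decreasing,
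$$t\ge\frac1{2p_J}\gtrsim K^\alpha,\qquad\min(t,D)\le\frac{2\log2}{p_{J+1}}\lesssim K^\alpha .$$
As $D/K^\alpha\to\infty$, the minimum must equal $t$, so $\eta r\asymp K^\alpha$.

The set $\{r:\mathcal R(r)\le\mathcal R(r_0)\}$ is therefore finite, and it contains $r_0$. So $r^*$ exists and belongs to this set, and
$$r^*\asymp\eta^{-1}K^\alpha=\eta^{-1}(D/\sigma^2)^{\alpha/\beta}.\qquad\blacksquare$$

### A.2 Proof of Theorem 5.1

Run the proof above for the times $r$ with $\mathcal R(r)\le A\,\mathcal R(r_0)$. These include all the times in the statement, and the hidden constants now also depend on $A$. That proof took $D$ large only to ensure the following:

- in Step 1, that $1\le K\le N$ and $2K^\alpha\le D$;
- in Step 2, that $1\le J<N$;
- in Step 3, that $\min(t,D)=t$.

All of these hold once $K$, $N/K$ and $D/K^\alpha$ exceed a constant depending only on $\alpha$, $\beta$ and $A$. $\blacksquare$

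### A.3 Proof of Theorem 5.2

Put $\tau=\sigma^2$, $a=1-\eta/D$ and $x=a^r$. By (1), up to a term independent of $r$, the quantity $2\mathcal R(r)$ equals $G(r)=U(r)-\tau W(r)$, where
$$U=\sum_{k\le N}k^{-\beta}\,\mathbb E\big[q_k^2;\,M_k\ge1\big],\qquad W=\sum_{k\le N}p_k\,\mathbb E\Big[\frac{q_k(2-q_k)}{M_k};\,M_k\ge1\Big].$$
When $M_k\ge1$ we have $q_k\le x$, with equality on the event $M_k=1$, which has positive probability. So there are constants $0<c\le C$, independent of $r$ and $\tau$, such that
$$cx^2-C\tau x\le G(r)\le Cx^2-c\tau x .$$
In particular, $G$ is eventually negative and tends to zero, so it attains its minimum.

For $\tau\le1$, choose a trial time with $ac\tau/(2C)<x\le c\tau/(2C)$. At this time $G\le-c'\tau^2$, where $c'=ac^2/(4C)$. At $r^*$ we therefore have $cx^2+c'\tau^2\le C\tau x$, which gives
$$c'\tau/C\le a^{r^*}\le C\tau/c .$$
Taking logarithms proves the asymptotic formula.

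Monotonicity follows from an exchange argument, as in [9]. Let $r_1$ and $r_2$ be optimal for $\tau_1<\tau_2$. Adding the two optimality inequalities gives $(\tau_2-\tau_1)\big(W(r_1)-W(r_2)\big)\le0$. Since $W$ is strictly decreasing in $r$, we get $r_2\le r_1$. $\blacksquare$
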